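# Almost Calibrated, Far from Calibrated: The Case of Sub-Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration on sub-rankings of $k$ items has been proposed as a tractable substitute for calibration on all $m!$ rankings. For full and top-$k$ rankings, a small expected calibration error (ECE) places a model close to a calibrated one. We determine how far this guarantee extends to sub-rankings. For every fixed $k\ge2$ and $\delta<1/4$, we construct a model with sub-$k$ error $\exp(-\Omega(m^k\log m))$ whose pairwise probabilities must move by $\delta$ on average before it is sub-$k$ calibrated. This holds even if the correction may use the true ranking. A matching positive result shows that the exponent has the right order. Testing sub-$k$ calibration against distance $\delta$ takes $\exp(\Theta(m^k\log m))$ samples, whereas $\exp(O(m))$ suffice for full-rank calibration. Thus the weaker notion is the harder one to certify, already for pairs.

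## 1 Introduction

A probabilistic label ranker maps a context to a distribution over the rankings of $m$ items. Thies et al. (2026) organize the calibration of such models into a hierarchy. Full-rank calibration concerns entire rankings, top-$k$ calibration the first $k$ positions, and sub-$k$ calibration the relative order of any $k$ items. The case $k=2$ is the pairwise calibration relevant to reward models. Because there are $m!$ rankings, they recommend examining the weaker notions first.

Their theorems concern exact calibration, while their experiments measure the ECE. In classification, a simple fact connects the two. Replacing each prediction by the conditional outcome frequency gives a calibrated model and moves the predictions by the ECE. The same repair works for full and top-$k$ rankings. It fails for sub-rankings, because separately corrected marginals need not belong to a common distribution over rankings.

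We therefore ask how small the sub-$k$ ECE must be before *some* sub-$k$ calibrated forecast is guaranteed to be nearby. The answer is far below $1/m!$.

**Table 1.** Overview for fixed $k\ge 2$ and $0<\delta<1/4$. Distance is the average change in pairwise probabilities.

| Notion | ECE that guarantees distance below $\delta$ | Samples needed to test |
|---|---|---|
| Full-rank | any value below $\delta$ | $\exp(O(m))$ |
| Sub-$k$ | $\exp(-\Theta(m^k\log m))$ | $\exp(\Theta(m^k\log m))$ |
| Rankwise sub-$k$ | $\exp(-\Theta(m^k\log m))$ | $\exp(\Theta(m^k\log m))$ |

**Contribution.**

1. **Almost calibrated models that cannot be repaired:** If a repair sees only the context, no positive error threshold exists, already for four items (Theorem 4.1). If it also sees the true ranking, error $\exp(-\Omega(m^k\log m))$ is compatible with distance almost $1/4$ (Theorem 4.2).
2. **A matching guarantee:** The order $m^k\log m$ is optimal for every fixed $k$ (Theorem 4.3). For pairs, uniform noise in the rankings makes the threshold polynomial (Theorem 4.5).
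3. **Sample complexity:** Testing sub-$k$ calibration requires far more data than testing full-rank calibration (Theorem 5.1).

## 2 Related Work

**Calibration in Label Ranking.** Thies et al. (2026) prove implications and separations between exact calibration notions. We compare each sub-ranking notion with its own approximate version. We know of no earlier bound, in either direction, on the resulting threshold.

**Distance to Calibration.** Błasiok et al. (2023) introduced the distance to calibration and the *lower* distance, in which the comparison predictor may depend on the label. For binary outcomes, the ECE bounds both. The lower distance can be tested efficiently (Hu et al., 2024), while Qiao (2026) proves hardness results for the original distance. With many classes, testing full calibration needs exponentially many samples, which motivates weaker notions (Gopalan et al., 2024). Kato (2026) uses logical constraints between events to certify miscalibration without labels. The models in our examples satisfy all such constraints.

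The closest work is that of Derhake et al. (2025). They show that small error on each subgroup does not imply small distance to multicalibration, and that this distance is discontinuous in the data. For multiaccuracy, they obtain a gap exponential in the number of specially chosen groups. Theorem 4.1 is an analogue of their discontinuity. In our main result the constraints cannot be chosen, since they are fixed by the $k$-subsets. The result also holds against randomized, label-dependent repairs, and its exponent is tight.

**Ill-Conditioned 0/1 Systems.** We use the matrices of Alon and Vũ (1997), which build on Håstad (1994). Related questions about nearly touching polytopes are studied by Deza et al. (2023). Chaining such a gadget along a path through a grid follows Podolskii's (2009) construction of polynomial threshold functions with large weights. Our encoding into rankings adapts Maksimenko's (2017) embedding of the Boolean quadric polytope in the linear ordering polytope. Hiding a parity from any few observed variables is the idea behind private circuits (Ishai et al., 2003). Our positive result uses an error bound of the type due to Hoffman (1952).

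## 3 Probabilistic Label Ranking

**Notation.** Let $\mathcal I$ be a set of $m$ items and $\mathcal S$ its set of rankings. A data distribution $P$ is the law of a context $X$ and a ranking $\Pi$. A model $h$ maps contexts to distributions on $\mathcal S$.

For $\mathcal B\subseteq\mathcal I$, we write $\pi_{\mathcal B}$ for the restriction of a ranking and $p_{\mathcal B}$ for the corresponding marginal of a distribution $p$. The probability under $p$ that $i$ precedes $j$ is $p[i\succ j]$. The point mass at $\pi$ is $\langle\pi\rangle$, and TV denotes total variation distance.

**Forecasts.** A *forecast* $H$ is any random distribution on $\mathcal S$ defined jointly with $(X,\Pi)$, possibly using additional randomness. It is *label-blind* if it is independent of $\Pi$ given $X$. Every model, randomized or not, gives a label-blind forecast.

**Definition 1** (Thies et al., 2026). A forecast $H$ is *sub-$k$ calibrated* if
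$$P(\Pi_{\mathcal B}=\rho\mid H_{\mathcal B})=H_{\mathcal B}[\rho]$$
for every $k$-set $\mathcal B$ and every ranking $\rho$ of $\mathcal B$. It is *rankwise sub-$k$ calibrated* if this holds when conditioning only on $H_{\mathcal B}[\rho]$. *Full-rank calibration* is sub-$m$ calibration.

Full-rank calibration implies sub-$k$ calibration, which implies its rankwise version.

**Calibration Error.** For $H=h(X)$, define
$$
\begin{aligned}
\mathrm{ECE}_k(h)&=\operatorname*{avg}_{|\mathcal B|=k}\ \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\Pi_{\mathcal B}\mid H_{\mathcal B}),\,H_{\mathcal B}\big),\\
\mathrm{ECE}^{\rm rw}_k(h)&=\operatorname*{avg}_{|\mathcal B|=k,\ \rho}\ \mathbb E\,\big|P(\Pi_{\mathcal B}=\rho\mid H_{\mathcal B}[\rho])-H_{\mathcal B}[\rho]\big|.
\end{aligned}
$$
The second is the unbinned population version of the metric of Thies et al. By Jensen's inequality it is at most the first, and binning can only reduce it.

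## 4 Distance to Calibration in Label Ranking

All proofs are given in Appendix A.

**Definition 2.** The distance between two forecasts is
$$\Delta(H,H')=\operatorname*{avg}_{i<j}\ \mathbb E\,\big|H[i\succ j]-H'[i\succ j]\big|.$$
Let $\mathrm{dist}_k(h)$ be the infimum of $\Delta(h(X),H')$ over sub-$k$ calibrated forecasts $H'$. Define $\mathrm{dist}^{\rm rw}_k(h)\le \mathrm{dist}_k(h)$ likewise for the rankwise notion.

For point masses, $\Delta$ is the normalized Kendall distance. It never exceeds the expected TV distance, so our lower bounds also hold in TV.

For full rankings, $H'=\mathrm{Law}(\Pi\mid h(X))$ shows that $\mathrm{dist}_m(h)\le\mathrm{ECE}_m(h)$. For top-$k$ rankings, one corrects the top-$k$ marginal in the same way and keeps the conditional law of the remaining positions.

**Label-Blind Repairs.** For pairs, no such guarantee holds for label-blind repairs.

**Table 2.** Four equally likely contexts $(s,e)$. Rankings are written best first, and a set denotes the uniform distribution on it.

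| $(s,e)$ | Law of $\Pi$ | Model $h$ |
|---|---|---|
| $(0,c)$ | $\{abcd,abdc\}$ | $\{abdc,cabd\}$ |
| $(0,d)$ | $\{abcd,abdc\}$ | $\{abcd,dabc\}$ |
| $(1,c)$ | $(1-\varepsilon)\{cdab,dcab\}+\varepsilon\{bcda,bdca\}$ | $\{cdab,dabc\}$ |
| $(1,d)$ | $(1-\varepsilon)\{cdab,dcab\}+\varepsilon\{bcda,bdca\}$ | $\{dcab,cabd\}$ |

**Theorem 4.1.** *The model in Table 2 has $\mathrm{ECE}_2(h)\le\varepsilon$. For $0<\varepsilon<1$, every label-blind sub-2 calibrated forecast $H'$ satisfies $\Delta(h(X),H')\ge1/6$.*

The proof uses the fact that a proper average of two distinct calibrated forecasts is uncalibrated (Ranjan and Gneiting, 2010). Here this forces the forecasts for $c$ and $d$ to agree.

**Arbitrary Repairs.** Definition 2 is more generous, since the repair may see $\Pi$. Our main result shows that the error must still be extremely small.

**Theorem 4.2.** *Fix $k\ge2$ and $0<\delta<1/4$. There is $c>0$ such that, for all large $m$, there are a finite context space, a model $h$, and data distributions $P,P^\circ$ with the same law of $X$, satisfying:*

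1. *$\mathrm{TV}\big(P(\cdot\mid x),P^\circ(\cdot\mid x)\big)\le\exp(-c\,m^k\log m)$ for every context $x$.*
2. *Under $P^\circ$, the model is sub-$k$ calibrated.*
3. *Under $P$, it has $\mathrm{dist}^{\rm rw}_k(h)\ge\delta$.*

By (1) and (2), the error under $P$ is at most $\exp(-c\,m^k\log m)$ on *every* $k$-set and at *every* predicted marginal.

In the construction, the context contains two candidate orders. The true one comes from an error-correcting code, and the other is a random decoy. No $k$ items can tell them apart, so giving each probability one half is calibrated under $P^\circ$. A small fraction of auxiliary items encodes an ill-conditioned linear system. Under $P$, this system forces every distribution with the correct $k$-marginals to use only codewords. A calibrated forecast must therefore abandon the decoy.

The constant $1/4$ cannot be raised beyond $0.31$. Indeed, let $g_{ij}$ be the probability of $i\succ j$ given its prediction, and let $s^2=\operatorname{avg}\mathbb E(g_{ij}-\frac12)^2$. The full-rank calibrated forecasts $\langle\Pi\rangle$ and $\mathrm{Law}(\Pi)$ lie within $\frac12-2s^2$ and $s$ of $(g_{ij})$, respectively. Hence every model has $\mathrm{dist}_k(h)\le\frac{\sqrt5-1}4+\mathrm{ECE}_2(h)$.

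**The Threshold.** The exponent in Theorem 4.2 has the largest possible order.

**Theorem 4.3.** *For integers $k,T\ge2$ there is $C$ such that, for all $m\ge k$, all data distributions and all models,*
$$\mathrm{dist}_k(h)\le T^{-1/2}+\exp(C\,m^k\log m)\,\mathrm{ECE}_k(h).$$
*The same inequality holds between $\mathrm{dist}^{\rm rw}_k$ and $\mathrm{ECE}^{\rm rw}_k$.*

Taking $T\ge4/\delta^2$ and combining the two theorems gives the threshold.

**Corollary 4.4.** *For fixed $k\ge2$ and $0<\delta<1/4$,*
$$\inf\{\mathrm{ECE}_k(h):\mathrm{dist}_k(h)\ge\delta\}=\exp\big(-\Theta(m^k\log m)\big),$$
*where the infimum ranges over data distributions and models on $m$ items. The same holds for the rankwise notion.*

**Noisy Rankings.** Our example uses orders that never occur. For pairs, some such degeneracy is necessary.

**Theorem 4.5.** *Suppose $P(\Pi=\pi)\ge\gamma/m!$ for all $\pi$, where $\gamma>0$. Then, for every integer $T\ge2$,*
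$$\mathrm{dist}_2(h)\le T^{-1/2}+Tm^3\,\mathrm{ECE}_2(h)/\gamma .$$

## 5 Testing Calibration

One might hope that a better metric than the ECE avoids the problem. Theorem 4.2 rules this out, because $P$ and $P^\circ$ produce almost identical samples.

A *$\delta$-tester* for a calibration notion knows $h$ and receives independent copies of $(X,\Pi)$. With probability at least $2/3$, it must accept if $h$ is calibrated and reject if $h$ has distance at least $\delta$ from that notion.

**Theorem 5.1.** *Fix $k\ge2$ and $0<\delta<1/4$.*

1. *The optimal sample size of a $\delta$-tester for sub-$k$ calibration is $\exp(\Theta(m^k\log m))$. The same holds for rankwise sub-$k$ calibration.*
2. *Full-rank calibration has a $\delta$-tester with sample size $\exp(O(m))$.*

Both parts use the distance $\Delta$. The reversal is possible because a sub-$k$ tester must accept more models. It has to separate $P^\circ$ from $P$, while a full-rank tester may reject both.

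## 6 Discussion, Conclusion and Future Work

**Practical Considerations.** A small sub-$k$ ECE still says that a typical marginal is reliable when used alone. It does not say that the marginals can be corrected together by a small change. The lower bound is asymptotic and worst-case, and its constant $c$ is small. It makes no claim about the benchmark models of Thies et al.

**Conclusion.** The link between approximate and exact calibration extends from full rankings to sub-$k$ rankings only at errors of order $\exp(-\Theta(m^k\log m))$. The same exponent governs the number of samples needed for testing.

**Future Work.** Our models are neither Plackett–Luce nor Mallows models, and the thresholds within those classes remain open. So do the case of $k$ growing with $m$ and the best power of $m$ in Theorem 4.5.

## A Proofs

Section A.1 proves that sufficiently small error implies small distance. Section A.2 gives the counterexamples, and Section A.3 treats testing.

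### A.1 Implication Results

**Lemma A.1.** *Let $A$ be an integer matrix with $R$ rows whose columns have $\ell_1$ norm at most $L\ge1$. For every $w\ge0$ there is $w'$ with $0\le w'\le w$, $Aw'=0$ and $\|w-w'\|_1\le RL^R\|Aw\|_1$.*

*Proof.* The polyhedron $\{y\ge0:Ay=Aw\}$ contains $w$ and contains no line. Hence $w=y+w'$, where $y$ is a convex combination of vertices and $w'$ lies in the recession cone $\{w'\ge0:Aw'=0\}$.

The nonzero entries of a vertex solve a nonsingular square subsystem of size at most $R$. Its determinant is a nonzero integer. By Cramer's rule and Hadamard's inequality, each entry is at most $L^R\|Aw\|_1$. This bounds $\|y\|_1$ as claimed. ∎

**Proof of Theorem 4.3.** We treat both notions together. The *views* are the maps $\phi(\pi)=\pi_{\mathcal B}$ for sub-$k$ calibration and $\phi(\pi)=\mathbf 1\{\pi_{\mathcal B}=\rho\}$ for the rankwise notion. There are at most $m^k$ views, each with at most $k!$ outcomes. For $H=h(X)$, let $H_\phi$ be the image of $H$ under $\phi$. The relevant ECE is the average of
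$$e_\phi=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\phi(\Pi)\mid H_\phi),H_\phi\big).$$

*Discretization.* As in the verification of ensemble forecasts, we treat the outcome as one more draw from the model. Set $\pi_1=\Pi$. Given $(X,\Pi)$, draw $\pi_2,\dots,\pi_T$ independently from $H$, and let $\hat H=\frac1T\sum_t\langle\pi_t\rangle$. For each pair,
$$\mathbb E\big(\hat H[i\succ j]-H[i\succ j]\big)^2\le\frac{1+(T-1)/4}{T^2}\le\frac1T,$$
so $\Delta(H,\hat H)\le T^{-1/2}$.

Given $H_\phi$, the values $\phi(\pi_2),\dots,\phi(\pi_T)$ are independent draws from $H_\phi$ and are independent of $\phi(\pi_1)$. Therefore
$$\big\|\mathrm{Law}(\phi(\pi_1),\dots,\phi(\pi_T))-\mathbb E\,H_\phi^{\otimes T}\big\|_1\le2e_\phi. \tag{1}$$

*A linear system.* Let $w$ be the law of $\omega=(\pi_1,\dots,\pi_T)$. Define a matrix $A$ with one column for each $\omega\in\mathcal S^T$. It has one row for each view $\phi$, histogram $\mathbf n$ of $T$ outcomes, and outcome $o$:
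$$A_{(\phi,\mathbf n,o),\omega}=\mathbf 1\{(\phi(\pi_t))_t\text{ has histogram }\mathbf n\}\,\big(T\,\mathbf 1\{\phi(\pi_1)=o\}-\mathbf n_o\big).$$
There are $R\le m^k\,k!\,(T+1)^{k!}$ rows. Each column has $\ell_1$ norm at most $2T$ within the rows of one view.

The rows of $\phi$ have expectation zero whenever $(\phi(\pi_t))_t$ is exchangeable. Since $\mathbb E H_\phi^{\otimes T}$ is exchangeable, (1) gives
$$\|Aw\|_1\le4T\sum_\phi e_\phi. \tag{2}$$

*The repair.* Take $w'$ from Lemma A.1 with $L=2Tm^k$. Given $\omega$, let $H'=\hat H$ with probability $w'(\omega)/w(\omega)$, and let $H'=\langle\Pi\rangle$ otherwise. For a view $\phi$, a value $q$ and an outcome $o$, consider
$$\mathbb E\big[\mathbf 1\{H'_\phi=q\}\,(\mathbf 1\{\phi(\Pi)=o\}-q[o])\big].$$
The first case contributes $(Aw')_{(\phi,Tq,o)}/T=0$. In the second case the integrand vanishes. Thus $H'$ is calibrated, and the relevant distance is at most
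$$T^{-1/2}+\kappa\|Aw\|_1,\qquad\kappa=RL^R=\exp(O(m^k\log m)). \tag{3}$$
Substituting (2) proves the theorem. ∎

**Proof of Theorem 4.5.** Use the same $\hat H$. For $i<j$ and $0\le a\le T$, define the residual
$$r_{ij,a}=\mathbb E\big[\mathbf 1\{\hat H[i\succ j]=a/T\}\,(\mathbf 1\{i\succ_\Pi j\}-a/T)\big].$$
It vanishes for $a\in\{0,T\}$, because $\Pi$ is one of the draws. By (1), $\sum_{i<j,\,a}|r_{ij,a}|\le m^2\,\mathrm{ECE}_2(h)$.

We cancel each residual by adding mass to the law of $(\hat H,\Pi)$. Draw $\pi$ uniformly from the $(m-1)!$ rankings with $i$ immediately before $j$, and obtain $\pi'$ by swapping these items. Use the prediction $\frac aT\langle\pi\rangle+(1-\frac aT)\langle\pi'\rangle$, with label $\pi$ if $r_{ij,a}<0$ and label $\pi'$ otherwise. A mass of at most $T|r_{ij,a}|$ cancels the residual. Every other pair is predicted correctly with certainty, so no other residual changes.

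Put $\theta=Tm^3\,\mathrm{ECE}_2(h)/\gamma$. The total mass added to a label $\pi$ is at most
$$\frac{Tm^2\,\mathrm{ECE}_2(h)}{(m-1)!}\le\theta\,P(\Pi=\pi).$$
Divide the enlarged measure by $1+\theta$, and restore the label marginal by adding pairs $(\langle\pi\rangle,\pi)$. The result is calibrated and has the form
$$\tfrac1{1+\theta}\mathrm{Law}(\hat H,\Pi)+\tfrac\theta{1+\theta}Q,$$
where $Q$ has label marginal $\mathrm{Law}(\Pi)$. It is realized by keeping $\hat H$ with probability $1/(1+\theta)$ and otherwise drawing from $Q$ given $\Pi$. The distance from $H$ is at most $T^{-1/2}+\theta$. ∎

### A.2 Exclusiveness Results

**Proof of Theorem 4.1.** The true conditional probabilities of $c\succ a$, $c\succ b$ and $b\succ a$ are $s$, $(1-\varepsilon)s$ and $\varepsilon s$. For the first two events, the model predicts $1/2$ if $e=c$ and $s$ if $e=d$. For the third it predicts $0$. The same holds with $c$ and $d$ exchanged. Finally, $c\succ d$ always has true and predicted probability $1/2$. Hence $\mathrm{ECE}_2(h)\le\varepsilon$.

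Let $H'$ be label-blind and sub-2 calibrated, and write
$$H'[c\succ a]=t_0,\qquad H'[c\succ b]=(1-\varepsilon)t_1,\qquad H'[b\succ a]=\varepsilon t_2.$$
Transitivity gives $t_0\le(1-\varepsilon)t_1+\varepsilon t_2$. By calibration, both sides have mean $1/2$, so equality holds almost surely.

For each of the three events $F$, calibration and label-blindness give
$$\mathbb E\,H'[F]^2=\mathbb E\big[H'[F]\,\mathbf 1_F(\Pi)\big]=\mathbb E\big[H'[F]\,P(F\mid X)\big].$$
Thus $\mathbb Et_i^2=\mathbb E[t_is]$ for $i=0,1,2$, and
$$\varepsilon(1-\varepsilon)\,\mathbb E(t_1-t_2)^2=(1-\varepsilon)\mathbb Et_1^2+\varepsilon\,\mathbb Et_2^2-\mathbb Et_0^2=0.$$
Hence $t_0=t_1=t_2$ almost surely.

The same argument applies to $d$, with the same $t_2$. So $H'[c\succ a]=H'[d\succ a]$ and $H'[c\succ b]=H'[d\succ b]$. Under $h$, the two sides of each equality always differ by $1/2$. The total change over the six pairs is therefore at least $1$. ∎

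The proof of Theorem 4.2 uses four lemmas. The first relies on the following theorem of Alon and Vũ (1997): *the largest absolute value of an entry in the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.*

**Lemma A.2** (An ill-conditioned system). *Fix $k\ge2$. For all large $n$, there are a set $U\subseteq\{0,\pm1\}^{n+1}$ with $|U|\le10n$ and two laws $\nu,\nu^\circ$ for $V=(V^1,\dots,V^k)\in U^k$ such that:*

- *(a) $\mathrm{TV}(\nu,\nu^\circ)\le n^{-n^k/3}$.*
- *(b) Under $\nu^\circ$, for any coordinates $a_1,\dots,a_k$, the law of $(V^1[a_1],\dots,V^k[a_k])$ is invariant under all sign changes of its entries.*
- *(c) Some linear functional $\Lambda$ satisfies $\Lambda(V^1\otimes\dots\otimes V^k)=1$ almost surely under $\nu$.*

*Proof.* Take an Alon–Vũ matrix and permute its rows and columns. We obtain linearly independent $b_1,\dots,b_n\in\{0,1\}^n$ and coefficients $\mu_i$ with
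$$\sum_i\mu_ib_i=e_n,\qquad M:=|\mu_n|\ge n^{n/3}.$$
Add a coordinate $0$. With $\mathrm{sgn}(0)=1$, put $u_i=\mathrm{sgn}(\mu_i)b_i$ for $i<n$ and $u_n=\mathrm{sgn}(\mu_n)b_n-e_0$. Then $e_0,u_1,\dots,u_n$ is a basis of $\mathbb R^{n+1}$, and $\sum_i|\mu_i|u_i=e_n-Me_0$.

For odd $s$, put $f_s=e_0$ and $u_i^s=u_i$. For even $s$, reverse the coordinates of these vectors, so that $f_s=e_n$. For every $s$, the vectors $f_s,u_1^s,\dots,u_n^s$ form a basis, and
$$\sum_i|\mu_i|u_i^s=f_{s+1}-Mf_s. \tag{4}$$

List the $L=(n+1)^{k-1}$ points of $\{0,\dots,n\}^{k-1}$ along a path that changes one coordinate by $\pm1$ at each step. Let $E_1,\dots,E_L$ be the corresponding tensor products of unit vectors. Consider these weighted tensors.

| Tensor | Weight | Range |
|---|---|---|
| $E_1\otimes f_1$ | $1$ | |
| $E_s\otimes u_i^s$ | $M^{-s}\lvert\mu_i\rvert$ | $s\le L,\ i\le n$ |
| $(E_{s+1}-E_s)\otimes f_{s+1}$ | $M^{-s}$ | $s<L$ |
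| $-E_L\otimes f_{L+1}$ | $M^{-L}$ | |

Their weighted sum is zero. Indeed, by (4), adding the second row for $s$ to $M^{1-s}E_s\otimes f_s$ gives $M^{-s}E_s\otimes f_{s+1}$. The third row turns this into $M^{-s}E_{s+1}\otimes f_{s+1}$, and the last row cancels the final term.

By induction on $s$, the span of the first three rows contains $E_s\otimes f_s$ and then all of $E_s\otimes\mathbb R^{n+1}$. These rows list $1+Ln+(L-1)=(n+1)^k$ tensors, which therefore form a basis. Let $\Lambda$ equal $1$ on each of them.

Every tensor in the table is a product of $k$ vectors from
$$U=\{\pm e_a,\ \pm(e_{a+1}-e_a),\ \pm u_i^1,\ \pm u_i^2\},$$
and $|U|\le8n+2$. Fix such factorizations. To sample from $\nu^\circ$, choose a tensor with probability proportional to its weight. Then multiply its factors by signs $\xi_1,\dots,\xi_k$, chosen independently of the tensor and uniformly subject to $\prod_g\xi_g=1$. Define $\nu$ in the same way with the last row omitted.

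Claim (c) is immediate. The last row has probability at most $M^{-L}$, which gives (a).

For (b), a law on $\{0,\pm1\}^k$ is determined by its moments with exponents in $\{0,1,2\}$. It suffices to show that a moment vanishes when the set $G$ of indices with exponent $1$ is nonempty. If $G\ne[k]$, this follows from $\mathbb E\prod_{g\in G}\xi_g=0$. If $G=[k]$, it follows because the weighted sum is zero. ∎

**The code.** Let $\Gamma=[2k]^t$, $N=|\Gamma|$ and $\Sigma=\{\pm1\}^D$. The constants $t$ and $D$ are chosen at the end. A *line* is a set of $2k$ points of $\Gamma$ that agree in all but one coordinate. For $z\in\Sigma^\Gamma$, write $z_p^j$ for the $j$th sign at the point $p$. Our code is the product of parity-check codes
$$\mathcal C=\Big\{z\in\Sigma^\Gamma:\ \prod_{p\in\ell}z_p^j=1\text{ for every line }\ell\text{ and every }j\in[D]\Big\}.$$
Fix total orders on $\Sigma$ and $\Gamma$. For $p\neq q$, let $\sigma_{pq}(z)=1$ if $(z_p,p)<(z_q,q)$ lexicographically, and $-1$ otherwise. Put
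$$\tau(z,\tilde z)=\operatorname*{avg}_{p<q}\sigma_{pq}(z)\,\sigma_{pq}(\tilde z).$$

**Lemma A.3** (Properties of the code). *Let $Z$ be uniform on $\mathcal C$ and $\tilde Z$ uniform on $\Sigma^\Gamma$.*

- *(a) If $S\subseteq\Gamma$ has at most $2k$ points and is not a line, then $Z_S$ is uniform on $\Sigma^S$.*
- *(b) The quantity $\eta=\mathbb E\max_{z\in\mathcal C}|\tau(z,\tilde Z)|$ is at most $2^{-D}+o(1)$ as $t\to\infty$.*

*Proof.* (a) The $D$ layers of $Z$ are independent, so assume $D=1$. Since $\mathcal C$ is a group, it suffices to find, for each $p\in S$, a codeword that is $-1$ at $p$ and $1$ on the rest of $S$.

A box $\prod_i\{p_i,q_i\}$ with all $q_i\ne p_i$ meets every line in zero or two points. The word that is $-1$ exactly on this box is therefore a codeword. We choose the box to meet $S$ only in $p$.

If no coordinate takes all $2k$ values on $S$, let each $q_i$ be an unused value. Otherwise some coordinate $i$ takes each value exactly once on $S$. Since $S$ is not a line, some $p'\in S$ differs from $p$ in a coordinate $i'\ne i$. Choosing $q_i=p'_i$ excludes all points of $S$ except $p$ and $p'$. Choosing $q_{i'}\notin\{p_{i'},p'_{i'}\}$ excludes $p'$.

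(b) For $p<q$, we have $\mathbb E\sigma_{pq}(\tilde Z)=2^{-D}$, the probability of a tie. Hence $|\mathbb E\tau(z,\tilde Z)|\le2^{-D}$.

Changing one $\tilde Z_p$ changes $\tau(z,\tilde Z)$ by at most $4/N$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{\theta(\tau-\mathbb E\tau)}\le e^{2\theta^2/N}$ for all real $\theta$. The standard bound on a maximum of sub-Gaussian variables now yields
$$\eta\le2^{-D}+\sqrt{8\ln(2|\mathcal C|)/N}.$$
A codeword is determined by its entries on $[2k-1]^t$. Thus $\log_2|\mathcal C|\le D(2k-1)^t=o(N)$. ∎

**The variables.** For $z\in\Sigma^\Gamma$ and $v\in U^k$, we define an assignment $W(z,v)$ to a family of finite-valued variables. List the points of each line $\ell$ in a fixed order as $p_1,q_1,\dots,p_k,q_k$. The variables are
$$
\begin{aligned}
W_p^-=W_p^+&=z_p&&(p\in\Gamma),\\
W_{g,p}&=(v^g,z_p)&&(g\in[k],\ p\in\Gamma),\\
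W_{\ell,j,g,a}&=\big(z_{p_g}^j\,v^g[a],\ z_{q_g}^j\big)&&(\ell\text{ a line},\ j\in[D],\ g\in[k],\ 0\le a\le n).
\end{aligned}
$$
Their ranges are $\Sigma$, $U\times\Sigma$ and $\{0,\pm1\}\times\{\pm1\}$. A *literal* is a variable together with a value in its range. There are at most $C_1n$ literals, where $C_1$ depends only on $k,t,D$.

**Lemma A.4** (Hiding and forcing).

- *(a) Let $V\sim\nu^\circ$. For any set of at most $k$ variables, there is $S$ as in Lemma A.3(a) such that their joint law in $W(z,V)$ depends only on $z_S$.*
- *(b) Let $V\sim\nu$ be independent of $Z$. Suppose a random assignment $W'$ has the same marginals as $W(Z,V)$ on every $k$ variables. Then almost surely $W'=W(z',v')$ for some $z'\in\mathcal C$ and $v'\in U^k$.*

*Proof.* (a) Each variable involves at most two points of $\Gamma$. If the set of all involved points is not a line, take it as $S$.

Suppose it is a line $\ell$. Then there are exactly $k$ variables, and they involve disjoint pairs of points. Two points lie on at most one line, so the variables are $W_{\ell,j_g,g,a_g}$ for $g=1,\dots,k$. By Lemma A.2(b), their joint law does not depend on $z_{p_1},\dots,z_{p_k}$. Take $S=\{q_1,\dots,q_k\}$.

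(b) Any relation between two variables that always holds in $W(Z,V)$ holds almost surely in $W'$. Thus the two copies at $p$ have a common value $z'_p$, and $W'_{g,p}=(v'^g,z'_p)$ with the same $v'^g$ for all $p$. The first entry of $W'_{\ell,j,g,a}$ is determined by $W'_{g,p_g}$, and the second by $z'_{q_g}$. Hence $W'=W(z',v')$. The marginal on $W_{1,p},\dots,W_{k,p}$ shows that $v'\sim\nu$.

Fix $\ell$ and $j$, and let $\chi=\prod_{p\in\ell}z'^{\,j}_p$. Multiply all entries of the $k$ variables $W_{\ell,j,g,a_g}$, $g\in[k]$. In $W'$ the product is $\chi\prod_gv'^g[a_g]$. In $W(Z,V)$ it is $\prod_gV^g[a_g]$, since $Z\in\mathcal C$. The expectations agree for all $a_1,\dots,a_k$, so
$$\mathbb E\big[\chi\;v'^1\otimes\dots\otimes v'^k\big]=\mathbb E\big[V^1\otimes\dots\otimes V^k\big].$$
Applying $\Lambda$ gives $\mathbb E\chi=1$. Hence $\chi=1$ almost surely for every $\ell$ and $j$, which means $z'\in\mathcal C$. ∎

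**The rankings.** Write $(y,p,\pm)$ for the literal $W_p^\pm=y$. Order these literals lexicographically, with $-$ before $+$. Place all other literals after them in a fixed order.

Create two items $\alpha_\lambda,\beta_\lambda$ for each literal $\lambda$. Split the remaining items as evenly as possible into blocks $\mathcal I_p$, $p\in\Gamma$, each with a fixed internal order. The ranking $\pi(z,v)$ consists of three segments, each following the order of the literals:

1. the items $\beta_\lambda$ of the literals that are false in $W(z,v)$;
2. the adjacent pairs $\alpha_\lambda\succ\beta_\lambda$ of the true literals, with $\mathcal I_p$ inserted between the pairs of $(z_p,p,-)$ and $(z_p,p,+)$;
3. the items $\alpha_\lambda$ of the false literals.

All possible placements of the items form one fixed ordered list of slots, and the slot of each item is determined by one variable. Therefore:

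$(\ast)$ *The restriction of $\pi(z,v)$ to any $k$ items is a function of at most $k$ variables.*

Moreover, $\mathcal I_p$ precedes $\mathcal I_q$ whenever $\sigma_{pq}(z)=1$. We say that a ranking with this property *follows* $z$.

**Lemma A.5** (Decoding). *Let $V\sim\nu$ be independent of $Z$. If a random ranking $\Pi'$ has the same sub-$k$ marginals as $\pi(Z,V)$, then almost surely it follows a word of $\mathcal C$.*

*Proof.* Every $\pi(z,v)$ satisfies
$$\beta_\lambda\succ\alpha_{\lambda'}\quad(\lambda<\lambda'),\qquad\beta_{(y,p,-)}\succ i\succ\alpha_{(y,p,+)}\quad(y\in\Sigma,\ i\in\mathcal I_p). \tag{5}$$
These are pairwise relations, so they hold almost surely in $\Pi'$. Call $\lambda$ *active* if $\alpha_\lambda\succ\beta_\lambda$ in $\Pi'$. The probability that $\lambda$ is active equals the probability that it is true in $W(Z,V)$.

Take $\lambda_1<\dots<\lambda_j$ with $2\le j\le k$. Let $F$ be the event that $\alpha_{\lambda_1},\dots,\alpha_{\lambda_{j-1}}$ all precede $\beta_{\lambda_j}$. It involves $j$ items, so it has the same probability under both rankings. In $\pi(z,v)$, it holds exactly when all $j$ literals are true. In $\Pi'$, it holds whenever all are active, because (5) then gives
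$$\alpha_{\lambda_i}\succ\beta_{\lambda_i}\succ\alpha_{\lambda_j}\succ\beta_{\lambda_j}\qquad(i<j).$$
Consequently,
$$\Pr(\lambda_1,\dots,\lambda_j\text{ active})\le\Pr(\lambda_1,\dots,\lambda_j\text{ true}). \tag{6}$$

By (6), two literals of one variable are almost surely not both active. The expected number of active literals of each variable is $1$, so exactly one is active. This defines an assignment $W'$.

For any $k$ variables, both sides of (6) sum to $1$ over their values, so equality holds throughout. Lemma A.4(b) gives $W'=W(z',v')$ with $z'\in\mathcal C$.

Finally, suppose $\sigma_{pq}(z')=1$. The literals $\lambda=(z'_p,p,+)$ and $\lambda'=(z'_q,q,-)$ are active, and $\lambda<\lambda'$. For $i\in\mathcal I_p$ and $i'\in\mathcal I_q$, (5) yields
$$i\succ\alpha_\lambda\succ\beta_\lambda\succ\alpha_{\lambda'}\succ\beta_{\lambda'}\succ i'.$$
Thus $\Pi'$ follows $z'$. ∎

**Proof of Theorem 4.2.** By Lemma A.3(b), we can choose $D$, then $t$, and then $\gamma\in(0,1)$ such that
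$$(1-1/N)(1-\gamma)^2\,\frac{1-3\eta}4>\delta. \tag{7}$$
Put $n=\lfloor\gamma m/(2C_1)\rfloor$. At most $\gamma m$ items belong to literals, so each block has at least $b=\lfloor(1-\gamma)m/N\rfloor$ items.

Draw $Z$, $\tilde Z$, $V$ and a uniform $J\in\{1,2\}$ independently. Define the context and the ranking by
$$X=(X_1,X_2),\qquad X_J=Z,\qquad X_{3-J}=\tilde Z,\qquad\Pi=\pi(Z,V).$$
Taking $V\sim\nu$ defines $P$, and taking $V\sim\nu^\circ$ defines $P^\circ$. Let $G(z)$ be the law of $\pi(z,V)$ for $V\sim\nu^\circ$. The model is
$$h(x_1,x_2)=\tfrac12G(x_1)+\tfrac12G(x_2).$$

*Claim 1.* Since $V$ is independent of $(X,Z)$, Lemma A.2(a) bounds the conditional TV distance by $n^{-n^k/3}$. This is at most $\exp(-c\,m^k\log m)$ for some $c>0$ and all large $m$.

*Claim 2.* Fix a $k$-set $\mathcal B$. By $(\ast)$ and Lemma A.4(a), $G(z)_{\mathcal B}$ depends only on $z_S$, for a set $S$ as in Lemma A.3(a). The words $Z_S$ and $\tilde Z_S$ are independent and uniform. Hence $J$ is independent of $X_S:=((X_1)_S,(X_2)_S)$. Under $P^\circ$, it follows that
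$$\mathrm{Law}(\Pi_{\mathcal B}\mid X_S)=\tfrac12G(X_1)_{\mathcal B}+\tfrac12G(X_2)_{\mathcal B}=h(X)_{\mathcal B}.$$
The right side is a function of $X_S$, so the tower property gives sub-$k$ calibration.

*Claim 3.* Let $H'$ be any rankwise sub-$k$ calibrated forecast under $P$. Taking expectations in Definition 1 shows that $\mathbb EH'$ has the same sub-$k$ marginals as $\Pi$. By Lemma A.5, $\mathbb EH'$ is supported on rankings that follow a codeword. Since probabilities are nonnegative, the same holds for $H'$ almost surely.

There is thus a random probability vector $(w_z)_{z\in\mathcal C}$ such that, for all $p<q$, $i\in\mathcal I_p$ and $j\in\mathcal I_q$,
$$h(X)[i\succ j]-H'[i\succ j]=\frac{\sigma_{pq}(\tilde Z)+\sigma_{pq}(Z)}4-\frac12\sum_{z\in\mathcal C}w_z\,\sigma_{pq}(z)=:r_{pq}.$$
Multiplying by $\sigma_{pq}(\tilde Z)$ and averaging gives
$$\operatorname*{avg}_{p<q}|r_{pq}|\ \ge\ \frac14+\frac{\tau(Z,\tilde Z)}4-\frac12\sum_zw_z\,\tau(z,\tilde Z)\ \ge\ \frac14-\frac34\max_{z\in\mathcal C}|\tau(z,\tilde Z)|.$$
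This holds pointwise, however $H'$ depends on $X$ and $\Pi$. Each pair of blocks contains at least $b^2$ pairs of items, so
$$\Delta(h(X),H')\ge\frac{\binom N2b^2}{\binom m2}\cdot\frac{1-3\eta}4.$$
As $m\to\infty$, the right side tends to the left side of (7). It therefore exceeds $\delta$ for all large $m$. ∎

### A.3 Testing Results

**Proof of Theorem 5.1(1).** A tester for either notion must accept under $P^\circ$ and reject under $P$. The two laws of its $n_0$ samples must then have TV distance at least $1/3$. By Theorem 4.2(1), this distance is at most $n_0\exp(-c\,m^k\log m)$, which gives the lower bound.

For the upper bound, use $A,w,R,\kappa$ from the proof of Theorem 4.3, with $T=\lceil4/\delta^2\rceil$. If $h$ is calibrated, then $Aw=0$ by (2). If its distance is at least $\delta$, then by (3) some entry of $Aw$ has absolute value at least $\delta/(2\kappa R)$.

From each sample, the tester can generate $\omega\sim w$. The column of $A$ indexed by $\omega$ has mean $Aw$ and entries in $[-T,T]$. By Hoeffding's inequality and a union bound, the cases can be distinguished with
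$$O\big((T\kappa R/\delta)^2\log(2R)\big)=\exp(O(m^k\log m))$$
samples. ∎

**Proof of Theorem 5.1(2).** For a signed measure $p$ on $\mathcal S$, put $\|p\|=\operatorname{avg}_{i<j}|p[i\succ j]|$. Let $T=\lceil64/\delta^2\rceil$.

By sampling, every distribution on $\mathcal S$ is within $T^{-1/2}$ of an average of $T$ point masses. Cut each of these rankings into $T$ consecutive groups of size at most $\lceil m/T\rceil$, and sort each group by item name. This changes at most a fraction $1/T$ of the pairs and leaves at most $T^m$ possible rankings. The distributions on $\mathcal S$ can therefore be partitioned into $K\le T^{mT}$ cells of diameter at most $4T^{-1/2}\le\delta/2$.

Let $Y$ be the cell containing $h(X)$, and put
$$\Psi=\sum_{y=1}^K\Big\|\,\mathbb E\big[\mathbf 1\{Y=y\}\,(\langle\Pi\rangle-h(X))\big]\Big\|.$$
If $h$ is full-rank calibrated, then $\Psi=0$. In general, $\mathrm{Law}(\Pi\mid Y)$ is full-rank calibrated and lies within $\Psi+\delta/2$ of $h(X)$. Thus $\mathrm{dist}_m(h)\ge\delta$ implies $\Psi\ge\delta/2$.

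Estimate $\Psi$ by replacing the expectations with averages over $n_0$ samples. The expected absolute error is at most
$$\sum_y\sqrt{P(Y=y)/n_0}\le\sqrt{K/n_0}.$$
Take $n_0=\lceil225K/\delta^2\rceil=\exp(O(m))$. By Markov's inequality, the error is at most $\delta/5$ with probability at least $2/3$. The tester accepts if the estimate is below $\delta/4$. ∎
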